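# The Price of Concavity in Rank Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

Concavity has been proposed as a regularizer for functions that combine ranks. We ask how much accuracy it can cost. For $n$ rankers and a gallery of $m$ identities, with the wrong identities ranked independently, we compare the average rank of the correct identity under the best function in a class with that under the best monotone function. For concave functions the ratio never exceeds $n^n/n!$, and this constant is sharp. The proof rests on a geometric inequality: the cube is the hardest down-set to cover by a set with convex complement. For sums of minimum weighted group ranks (MWGR), the worst ratio over all gallery sizes is also finite, but grows like $\Theta(n)^{n-1}$. For sums of binary rankboost learners it is unbounded, of order $(\log m)^{n-1}$ for fixed $n$.

**Keywords:** rankboost, rank combination, concavity, approximation ratio, coconvex sets

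## 1. Identification Problems

An identification problem asks which member of a gallery matches a query. In face recognition, for example, the query is an image and the gallery is a list of known people. One identity is correct, and the others are called impostors. When several systems each rank the gallery, every identity receives a vector of ranks. A combiner sorts these vectors and is judged by where it places the correct identity.

A combiner is usually learned within a restricted class, in order to control overfitting. Freund et al. (2003) restrict it to be monotone, so that a better input rank never hurts. Melnik et al. (2004, 2007) argue that it should also be concave. Their 2007 paper characterizes monotone concave functions by *consistency in preference and confidence*, and builds such functions by running rankboost with the MWGR learner. A restriction can also exclude the best combiner, and our subject is how much can be lost in this way.

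## 2. Ranking Functions and Their Price

There are $n\ge2$ rankers and $m\ge2$ identities. Rank vectors lie in the grid $[m]^n$, where $[m]=\{1,\dots,m\}$. A ranking function $G$ prefers vectors with smaller values. It is *monotone* if it is nondecreasing in every component. We consider three classes of monotone functions.

- $\mathcal C$ contains all monotone concave functions on $[1,m]^n$.
- $\mathcal M$ contains all finite sums, with positive weights, of MWGR learners
$$h(y)=\min\{\gamma_1y_1,\dots,\gamma_ny_n,1\},\qquad \gamma_j>0.$$
- $\mathcal B$ contains all monotone weighted sums of binary learners $I[y_j>\theta]$. On the grid these are, up to a constant, the sums $\sum_j\phi_j(y_j)$ with each $\phi_j$ nondecreasing.

The number of learners is not limited. For $y\in[m]^n$ let
$$N_G(y)=\#\{z\in[m]^n:G(z)\le G(y)\},\qquad R_G(y)=1+(m-1)\,m^{-n}N_G(y).$$
If the correct identity has rank vector $y$ and each impostor has a uniformly distributed rank vector, then $R_G(y)$ is the expected combined rank of the correct identity, with ties counted against it. Note that
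$$m^{1-n}N_G\le R_G\le1+m^{1-n}N_G. \tag{1}$$
The rank vector of the correct identity may have any distribution $P$.

**Definition 1. Price of a class:** *The price of a class $\mathcal G$ of monotone ranking functions is*
$$\Pi_{n,m}(\mathcal G)=\sup_P\ \frac{\min_{G\in\mathcal G}E_PR_G}{\min_{F\text{ monotone}}E_PR_F}\ \ge 1 .$$

All our upper bounds are pointwise: given $F$, we find one $G$ for which $R_G(y)/R_F(y)$ is bounded at every $y$.

One may prefer a model in which each ranker independently shuffles the impostors into the positions not taken by the correct identity. An impostor is then uniform on $\prod_j([m]\setminus\{y_j\})$, which is within total variation $n/m$ of uniform on the grid. The expected rank therefore differs from $R_G(y)$ by less than $n$. In that model, the rank bound of Theorem 2 gains an additive term depending only on $n$, and Theorems 3 and 4 hold with other constants.

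We write $\mathbb O^n=(0,\infty)^n$ and $V(y)=\prod_jy_j$, and $|\cdot|$ denotes volume. Vector inequalities and boxes $(x,y]$ are componentwise. A *down-set* is a subset of $\mathbb O^n$ that contains $(0,y]$ whenever it contains $y$. Attaching the unit cell $(z-\mathbf 1,z]$ to each grid point $z$ gives two facts that we use repeatedly. A down-set $K$ contains at most $|K|$ grid points. For monotone $F$, the cells of $\{z:F(z)\le F(y)\}$ form a down-set of volume $N_F(y)$.

## 3. The Cost of Regularization

Normalized impostor ranks behave like independent p-values, and the closest earlier work concerns their combination. Birnbaum (1954) studied monotone combination rules and the role of convex acceptance regions in admissibility; see also Owen (2009). That convexity is in the underlying statistics, and the conclusions are qualitative. Littell and Folks (1973) showed that the product rule of Fisher (1932) is optimal among monotone rules in the sense of Bahadur. Their argument bounds all three prices by $O((\log m)^{n-1})$ for fixed $n$, as we recall in Lemma 1. We know of no earlier bound that is independent of $m$.

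In this paper we determine all three prices. Throughout,
$$\lambda=\max\{1,(\log_2m)/n\},\qquad \kappa_n=n^n/n!,$$
and the constants implied by $\Theta$ are absolute.

| Class | Price | Supremum over $m$ |
|---|---|---|
| concave, $\mathcal C$ | at most $\kappa_n$ | exactly $\kappa_n\sim e^n/\sqrt{2\pi n}$ |
| MWGR, $\mathcal M$ | $\Theta(\min\{n,\lambda\})^{n-1}$ | $\Theta(n)^{n-1}$ |
| binary, $\mathcal B$ | $\Theta(\lambda)^{n-1}$ | infinite |

We begin with concavity itself, and then turn to the two weak learners.

## 4. The Price of Consistency in Preference and Confidence

### 4.1 Shortlist Example

Two recognizers rank a gallery of 1,000 faces, and both put the correct face in position 100. A combiner that trusts only faces on both shortlists uses $F(y)=\max\{y_1,y_2\}$. It rates 10,000 rank vectors at least as well as $(100,100)$, and the expected rank of the correct face is about 11.

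A concave combiner cannot do this. The vector $(100,100)$ is the midpoint of $(1,199)$ and $(199,1)$, so one of those two must be rated at least as well. The same holds for every symmetric pair in $[199]^2$. This admits at least 19,801 vectors, and the expected rank is above 20.

Concavity thus nearly doubles the rank in this example. We will see that with two rankers it never does worse than double it, however complicated $F$ may be.

### 4.2 The General Covering Principle

**Definition 2. Gauge:** *A gauge is a function $g:\mathbb O^n\to(0,\infty)$ that is monotone, concave and positively homogeneous of degree one.*

Suppose a gauge satisfies $g\le1$ on the unit cube. Its tangent plane at $\mathbf 1$ gives $g(y)\le u\cdot y$ with $u\ge0$ and $\sum_ju_j\le1$. Hence
$$|\{g\le1\}|\ge \frac1{n!\prod_j u_j}\ge\kappa_n .$$
This estimate is known. It is the monomial case of an inequality of de Fernex et al. (2004).

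The next theorem shows that no down-set is worse than the cube. Covering each box of a down-set $D$ by its own simplex gives a subset of $nD$, and hence only the factor $n^n$. To gain the factor $n!$ we cover the slices of $D$ and add up the covers. For $n=2$ this uses the classical bound $I[y\le a]\le(2-y/a)_+$, which also explains the factor 2 for averaged p-values (see Vovk and Wang, 2020).

**Theorem 1:** *For $n\ge1$, one can assign a gauge $g_D$ to every nonempty bounded down-set $D\subset\mathbb O^n$ so that*

*(a) $g_D\le1$ on $D$;*

*(b) $|\{g_D\le1\}|=\kappa_n|D|$;*

*(c) $D\subset D'$ implies $g_D\ge g_{D'}$.*

**Proof:** We use induction on $n$. For $n=1$ take $g_D(y)=y/\sup D$.

Let $n\ge2$, and write points as $(u,t)$ with $u\in\mathbb O^{n-1}$. Let $b$ be the supremum of the last coordinate on $D$. For $0<s<b$ the slice $D_s=\{u:(u,s)\in D\}$ is a nonempty bounded down-set. Define
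$$\varphi(u)=\int_0^b\big(n-(n-1)\,g_{D_s}(u)\big)_+\,ds,\qquad K=\{(u,t)\in\mathbb O^n:t\le\varphi(u)\}.$$
The integrand is continuous in $u$ and, by (c), monotone in $s$, so it is jointly measurable. It is also convex and nonincreasing in $u$. Thus $\varphi$ is convex, nonincreasing and continuous, with values in $[0,nb]$. It follows that $K$ is a down-set, that it is closed in $\mathbb O^n$, and that $\mathbb O^n\setminus K$ is convex.

If $(u,t)\in D$, then $u\in D_s$ for all $s<t$. For these $s$ the integrand is at least 1, so $\varphi(u)\ge t$. Therefore $D\subset K$.

For any gauge $g$ on $\mathbb O^{n-1}$, homogeneity gives
$$\int\big(n-(n-1)g(u)\big)_+du=(n-1)\int_0^{n/(n-1)}r^{n-1}\,|\{g\le1\}|\,dr=\Big(\frac n{n-1}\Big)^{n-1}|\{g\le1\}|.$$
The last factor $(n/(n-1))^{n-1}$ equals $\kappa_n/\kappa_{n-1}$. By (b) for the slices,
$$|K|=\int\varphi(u)\,du=\kappa_n\int_0^b|D_s|\,ds=\kappa_n|D|.$$

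Now set $g_D(y)=\inf\{r>0:y/r\in K\}$. This is finite because $K$ contains a box, and positive because $\varphi$ is bounded. It is monotone and homogeneous, and $\{g_D\le1\}=K$ because $K$ is a closed down-set.

If $0<r<g_D(y)$ and $0<r'<g_D(y')$, then $y/r$ and $y'/r'$ lie outside $K$. So does their convex combination $(y+y')/(r+r')$, and thus $g_D(y+y')>r+r'$. Hence $g_D$ is superadditive, and therefore concave. This proves (a) and (b). Finally, enlarging $D$ enlarges $b$ and every slice, hence $\varphi$ and $K$, which proves (c). ∎

### 4.3 Applying the Covering to Ranking Functions

Property (c) lets us cover all the sublevel sets of a ranking function by nested sets. We then join the covers into one concave function. Such concavification on a finite set is familiar from utility theory (Richter and Wong, 2004).

**Theorem 2:** *For every monotone $F$ there is a $G\in\mathcal C$ with $R_G(y)\le\kappa_nR_F(y)$ for all $y\in[m]^n$. Moreover,*
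$$\sup_m\Pi_{n,m}(\mathcal C)=\lim_{m\to\infty}\Pi_{n,m}(\mathcal C)=\frac{n^n}{n!}.$$

**Proof of the Upper Bound:** Let $v_1<\dots<v_k$ be the values of $F$ on the grid. Let $D_i$ be the union of the unit cells of $\{F\le v_i\}$, and put $g_i=g_{D_i}$. Then $g_1\ge\dots\ge g_k$. For a grid point $y$ define $\ell(y)=\min\{i:g_i(y)\le1\}$.

Choose $\delta\in(0,1]$ so that no $g_i$ takes a value in $(1,1+\delta)$ on the grid, and set
$$G=\sum_{i=1}^k(\delta/4)^i\min\{g_i,1+\delta\}.$$
This function is monotone and concave. Suppose $i=\ell(y)<\ell(z)$. The terms before $i$ are capped at both points, and term $i$ is capped at $z$. Therefore
$$G(z)-G(y)\ge(\delta/4)^i\Big(\delta-2\sum_{r\ge1}(\delta/4)^r\Big)>0 .$$

Now take any grid point $y$, with $F(y)=v_i$. By (a), $\ell(y)\le i$. Every $z$ with $G(z)\le G(y)$ has $\ell(z)\le\ell(y)$, and hence $g_i(z)\le1$. By (b),
$$N_G(y)\le|\{g_i\le1\}|=\kappa_nN_F(y).$$
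Since $\kappa_n\ge1$, the same inequality holds for $R$.

**Proof of the Lower Bound:** For large $m$ let $k=\lceil m/\ln m\rceil$, and let $P$ be the point mass at $y=(k,\dots,k)$. The function $F(z)=\max_jz_j$ has $N_F(y)=k^n$.

Let $G\in\mathcal C$. A normalized supergradient at $y$ gives $u\ge0$ with $\sum_ju_j=1$ such that $u\cdot z\le k$ implies $G(z)\le G(y)$. If the supergradient is zero, any such $u$ will do. Consider the simplex
$$\Delta=\Big\{x\in\mathbb O^n:\sum_j(u_j+k/m)\,x_j\le k-1\Big\}.$$
Rounding a point of $\Delta$ upward gives a grid point $z$ with $u\cdot z\le k$. By the inequality of arithmetic and geometric means,
$$N_G(y)\ge|\Delta|\ge\kappa_n(k-1)^n(1+nk/m)^{-n}.$$
As $m\to\infty$ we have $k/m\to0$ and $m^{1-n}k^n\to\infty$. Eq. 1 then gives $\liminf_m\Pi_{n,m}(\mathcal C)\ge\kappa_n$. ∎

## 5. Binary Learners

### 5.1 The Product Rule

On the grid, and up to an additive constant, the function $G_0(y)=\sum_j\ln y_j$ belongs to both $\mathcal B$ and $\mathcal M$. For $\mathcal M$, note that an increasing concave sequence in $y_j$ is a constant plus a nonnegative combination of the functions $\min\{y_j/r,1\}$, $r\in[m]$. These are MWGR learners with $\gamma_i=1$ for $i\ne j$. The following is the argument of Littell and Folks (1973) in our notation.

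**Lemma 1:** *For every monotone $F$ we have $R_{G_0}\le2e^n\lambda^{n-1}R_F$.*

**Proof:** Put $u=V(y)/m^n$. By monotonicity, $N_F(y)\ge m^nu$. On the other hand $N_{G_0}(y)\le m^n\psi(u)$, where
$$\psi(u)=|\{x\in(0,1]^n:V(x)\le u\}|=u\sum_{k=0}^{n-1}\frac{\ln^k(1/u)}{k!}.$$
Since $\psi$ is increasing, $\psi(u)\le\Lambda\max\{u,1/m\}$ with $\Lambda=\sum_{k<n}(\ln m)^k/k!\le e^n\lambda^{n-1}$. Hence $R_{G_0}\le1+\Lambda R_F\le2e^n\lambda^{n-1}R_F$. ∎

### 5.2 Dyadic Rank Vectors

The two remaining lower bounds use the same test points. Let $M$ be the largest power of 2 not exceeding $m$, and let $L$ be an integer with $1\le L\le\lambda-1$. For nonnegative integers $k_j$ with $\sum_jk_j\le nL$, we call
$$y(k)=(M2^{-k_1},\dots,M2^{-k_n})$$
a *dyadic vector*. Since $nL\le\log_2m-n$, its components are even integers and $V(y(k))\ge m^{n-1}$.

The boxes $(z/2,z]$ of distinct dyadic vectors are disjoint, and each contains $2^{-n}V(z)$ grid points. By Eq. 1, every monotone $G$ satisfies
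$$R_G(y)\ge2^{-n}m^{1-n}\sum_{z\text{ dyadic},\ G(z)\le G(y)}V(z). \tag{2}$$
Also, for dyadic $y$ and $q\ge1$,
$$N_F(y)\le qV(y)\quad\Longrightarrow\quad R_F(y)\le2q\,m^{1-n}V(y). \tag{3}$$

### 5.3 The Price of Binary Learners

In the worst case, training binary learners does not improve on the order of Lemma 1.

**Theorem 3:** *There are absolute constants $c,C>0$ such that for all $n,m\ge2$,*
$$(c\lambda)^{n-1}\le\Pi_{n,m}(\mathcal B)\le(C\lambda)^{n-1}.$$

**Proof:** The upper bound follows from Lemma 1. Since the price is at least 1, we may assume $\lambda\ge4$ for the lower bound. Take $L=\lfloor\lambda\rfloor-1\ge\lambda/2$. For $s\in[L]$ let
$$\Sigma_s=\Big\{y(k):k_1,\dots,k_{n-1}\in[L],\ \sum_jk_j=(n-1)L+s\Big\}.$$
Each layer $\Sigma_s$ consists of $L^{n-1}$ dyadic vectors, with $k_n\in[nL]$. The product $V$ is constant on a layer, and halves when $s$ increases by one. Write $s(y)$ for the layer of $y$.

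Let $\mathcal A$ be the family of sets
$$\Big\{y\in\textstyle\bigcup_s\Sigma_s:\ G(y)<\tau_{s(y)}\Big\},\qquad G\in\mathcal B,\ \tau\in\mathbb R^L .$$
The quantity $G(y)-\tau_{s(y)}$ is linear in the indicators of the values of $k_1,\dots,k_n$ and $s$. There are $d=2nL$ such indicators, so $\mathcal A$ has VC dimension at most $d$.

We use the following form of the Vapnik–Chervonenkis inequality. For independent points $Y_1,\dots,Y_J$ with $J\ge d$,
$$E\sup_{A\in\mathcal A}\frac1J\sum_i\big(I[Y_i\in A]-\Pr(Y_i\in A)\big)\le2\sqrt{\frac{2d\ln(eJ/d)}J}.$$
It follows from symmetrization, Sauer's lemma and the maximal inequality for finitely many Rademacher sums (see Boucheron et al., 2005). None of these steps needs identical distributions.

Draw $q=2048n$ independent uniform points from each layer, so that $J=qL=1024d$. The right side is then less than $1/4$. Fix a sample for which the supremum is at most $1/4$, and let $P$ give each $Y_i$ a weight proportional to $1/V(Y_i)$.

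Given $G\in\mathcal B$, let $\tau_s$ be the least number such that $G\le\tau_s$ on at least half of $\Sigma_s$. Then $G<\tau_s$ on less than half of $\Sigma_s$. So at least $J/4$ of the sample points satisfy $G(Y_i)\ge\tau_{s(Y_i)}$. By Eq. 2, each of these has
$$R_G(Y_i)\ge2^{-n-1}L^{n-1}m^{1-n}V(Y_i).$$

For comparison, let $F(y)=-\max\{s(Y_i):y\le Y_i\}$, where an empty maximum is 0. This function is monotone. If $F(z)\le F(Y_i)$, then $z$ lies below a sample point whose layer is at least $s(Y_i)$. Summing over these layers gives $N_F(Y_i)\le2qV(Y_i)$. By Eq. 3, $R_F(Y_i)\le4q\,m^{1-n}V(Y_i)$ for every $i$. Hence
$$\frac{E_PR_G}{E_PR_F}\ge\frac14\cdot\frac{2^{-n-1}L^{n-1}}{4q}=\frac{L^{n-1}}{2^{n+16}\,n}\ge(c\lambda)^{n-1}.\qquad∎$$

## 6. Minimum Weighted Group Ranks

The price of MWGR follows that of binary learners until $\log m$ is of order $n^2$, and then levels off.

**Theorem 4:** *There are absolute constants $c,C>0$ such that for all $n,m\ge2$,*
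$$(c\min\{n,\lambda\})^{n-1}\le\Pi_{n,m}(\mathcal M)\le(C\min\{n,\lambda\})^{n-1}.$$

### 6.1 A Bound Independent of the Gallery

Houthakker (1955) observed that a product of powers is a mixture of weighted minima. We replace an arbitrary monotone function by one that is locally close to a multiple of the product $V$, and then apply his mixture with varying weights. The replacement is a Lipschitz envelope (McShane, 1934) in logarithmic coordinates. Its cost is estimated with two exponents, as in Marcinkiewicz interpolation.

**Proof of the Upper Bound:** By Lemma 1, it suffices to find for every monotone $F$ a function $G\in\mathcal M$ with
$$N_G\le500\,n\,(224n)^nN_F. \tag{4}$$

**Step 1: The envelope.** Let $\eta=1/(2n)$ and $\rho(x,y)=\sum_j|\ln(y_j/x_j)|$. Let $X=\{1,2,4,\dots\}^n\cap[m]^n$. For $y\in\mathbb O^n$ define
$$\sigma(y)=\min_{x\in X}\sigma_x(y),\qquad\sigma_x(y)=N_F(x)\,\frac{V(y)}{V(x)}\,e^{\eta\rho(x,y)} .$$
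The function $\sigma$ is monotone because $\eta<1$, and $\ln(\sigma/V)$ is $\eta$-Lipschitz with respect to $\rho$. For a grid point $y$, choosing $x\in X$ with $x\le y<2x$ gives
$$\sigma(y)\le2^{n+1/2}N_F(y). \tag{5}$$

**Step 2: Its sublevel sets.** We claim that for every $t>0$,
$$|\{\sigma\le t\}|\le48\,n\,(16n)^n\,t. \tag{6}$$
The boxes $(x/2,x]$, $x\in X$, are disjoint. Those with $N_F(x)\le t$ lie in the cells of a single sublevel set of $F$, of volume at most $t$. Thus
$$\sum_{x\in X,\ N_F(x)\le t}V(x)\le2^nt. \tag{7}$$

Let $\beta=\eta/4$, and let $p$ be either $1+\beta$ or $1-\beta$. Then $(1-p)s-p\eta|s|\le-\eta|s|/2$ for all real $s$. Substituting $y_j=x_je^{s_j}$, we obtain
$$|\{\sigma_x\le t\}|\le\int\Big(\frac t{\sigma_x(y)}\Big)^pdy\le V(x)\Big(\frac t{N_F(x)}\Big)^p\Big(\int_{\mathbb R}e^{-\eta|s|/2}ds\Big)^n=(8n)^nV(x)\Big(\frac t{N_F(x)}\Big)^p .$$

Group the points of $X$ by the integer $i$ for which $2^it\le N_F(x)<2^{i+1}t$. In group $i$, the better choice of $p$ gives $(t/N_F(x))^p\le2^{-i-\beta|i|}$. By Eq. 7, the values $V(x)$ in this group sum to at most $2^{n+i+1}t$. Therefore
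$$|\{\sigma\le t\}|\le2(16n)^n\,t\sum_{i\in\mathbb Z}2^{-\beta|i|}.$$
The sum is at most $1+2/(\beta\ln2)\le24n$, which proves Eq. 6.

**Step 3: The mixture.** Define
$$G(y)=\int_{\mathbb O^n}\min\Big\{\frac{y_1}{x_1},\dots,\frac{y_n}{x_n},1\Big\}\,\sigma(x)^{1/(n+1)}\,\frac{dx}{V(x)} .$$
Substitute $x_j=y_je^{s_j}$. The minimum becomes $\int_0^\infty e^{-v}I[v\ge\max_js_j]\,dv$. By Step 1,
$$\sigma(x)=\sigma(y)\exp\Big(\sum_js_j+\zeta\Big),\qquad|\zeta|\le\eta\sum_j|s_j| .$$
Next put $v=(n+1)\xi_0$ and $s_j=(n+1)(\xi_0-\xi_j)$. The region of integration becomes $\xi_0,\dots,\xi_n\ge0$, and
$$-v+\frac1{n+1}\sum_js_j=-(\xi_0+\dots+\xi_n).$$
Regarding the $\xi_j$ as independent standard exponential variables, we get
$$G(y)=(n+1)^{n+1}\,\sigma(y)^{1/(n+1)}\,E\,e^{\zeta/(n+1)},\qquad\frac{|\zeta|}{n+1}\le\eta\sum_{j=1}^n|\xi_0-\xi_j| .$$

Since $E|\xi_0-\xi_j|=1$, Jensen's inequality shows that the expectation is at least $e^{-1/2}$. Since $|\xi_0-\xi_j|\le\xi_0+\xi_j$, it is at most $(1-n\eta)^{-1}(1-\eta)^{-n}\le4$. As $4e^{1/2}<7$,
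$$G(z)\le G(y)\quad\Longrightarrow\quad\sigma(z)\le7^{n+1}\sigma(y).$$
The sublevel sets of $\sigma$ are down-sets, so Eqs. 5 and 6 give
$$N_G(y)\le48n(16n)^n\,7^{n+1}\,2^{n+1/2}N_F(y),$$
which implies Eq. 4.

Finally, on the finite grid $G$ is a limit of members of $\mathcal M$. A close enough member preserves all strict inequalities between the values of $G$, so it also satisfies Eq. 4. ∎

### 6.2 The Gap between MWGR and Concavity

The mean of an MWGR learner depends only on the probabilities of upper orthants. A small sample can imitate a much larger set on all such orthants. We show that a function in $\mathcal M$ then cannot favor the sample without also favoring many other vectors.

**Proof of the Lower Bound:** We may assume $\lambda\ge4$. Take $L=\min\{n,\lfloor\lambda\rfloor-1\}\ge\min\{n,\lambda\}/2$, and put
$$a=M2^{-L},\qquad\varepsilon=2^{-L-1}/n,\qquad q=nL/\varepsilon^2=4n^3L\,4^L .$$

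**Step 1: The distribution.** Group the vectors $y(k)$, $k\in\{0,\dots,L-1\}^n$, by the value of $\sum_jk_j$, and let $\Sigma$ be a largest group. Then $\#\Sigma\ge L^{n-1}/n$ and $\Sigma\subset[2a,M]^n$, and $V$ takes a single value $V_0$ on $\Sigma$.

Let $U$ be uniform on $\Sigma$, and let $P$ be the empirical distribution of $q$ independent draws from $U$. Upper orthants $O=\{y:y\ge x\}$ cut out at most $L^n$ nonempty subsets of $\Sigma$. Since $L^ne^{-2q\varepsilon^2}<1$, Hoeffding's inequality lets us fix a sample with
$$P(O)\ge U(O)-\varepsilon\quad\text{for all upper orthants }O. \tag{8}$$
Let $F$ be 0 at vectors lying below some sample point, and 1 elsewhere. Then $F$ is monotone and $N_F\le qV_0$ on the sample. By Eq. 3,
$$E_PR_F\le2q\,m^{1-n}V_0 . \tag{9}$$

**Step 2: Lowering one rank.** For $z\in\Sigma$, let $z^{(j)}$ be $z$ with its $j$-th component replaced by $a$. Let $Y\sim P$ and $Z\sim U$ be independent. We claim that every $G=\sum_tw_th_t$ in $\mathcal M$ has an index $j$ with
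$$\Pr\big(G(Z^{(j)})\le G(Y)\big)\ge\varepsilon. \tag{10}$$

Let $\mu_t$ be the smallest coefficient of $h_t$, and let $j(t)$ be an index where it occurs. Call $t$ *active* if $2a\mu_t<1$. An inactive learner takes its maximal value 1 at $Y$. It therefore suffices to prove Eq. 10 for the sum $G_1$ of the active terms, and we may assume there is at least one.

For active $t$ and $z\in\Sigma$,
$$2a\mu_t\le h_t(z)\le M\mu_t,\qquad h_t(z^{(j(t))})\le a\mu_t .$$
Put $W=M\sum_{t\text{ active}}w_t\mu_t$. Choose $j$ so that the terms with $j(t)=j$ contribute at least $W/n$ to $W$. Lowering a rank increases no learner, so
$$G_1(z)-G_1(z^{(j)})\ge\frac aM\cdot\frac Wn=2\varepsilon W\qquad(z\in\Sigma).$$

Each set $\{h_t\ge r\}$ is an upper orthant or is empty. Integrating Eq. 8 over $0<r\le M\mu_t$, and summing over active $t$ with weights $w_t$, gives $EG_1(Y)\ge EG_1(Z)-\varepsilon W$. Hence the variable $G_1(Y)-G_1(Z^{(j)})$ has mean at least $\varepsilon W$. It never exceeds $W$, so it is positive with probability at least $\varepsilon$. This proves Eq. 10.

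**Step 3: Counting.** The map $z\mapsto z^{(j)}$ is injective on $\Sigma$, because $V(z)=V_0$ determines the replaced component. Each $z^{(j)}$ is dyadic, with $V(z^{(j)})\ge2^{-L}V_0$. By Eqs. 2 and 10,
$$E_PR_G\ge2^{-n}m^{1-n}\,\varepsilon\,(\#\Sigma)\,2^{-L}V_0 .$$
Dividing by Eq. 9 and using $L\le n$, we conclude that
$$\frac{E_PR_G}{E_PR_F}\ge\frac{L^{n-2}}{16\,n^5\,2^n\,16^L}\ge\frac{L^{n-1}}{16\,n^6\,32^n}\ge(c\min\{n,\lambda\})^{n-1}.\qquad∎$$

## 7. Discussion

Consistency in preference and confidence has a bounded cost. Whatever the gallery size, and however the rankers behave on the correct identity, imposing it multiplies the best attainable average rank by at most 2 for two rankers and by at most 4.5 for three.

The choice of weak learner adds a separate cost. MWGR keeps the price independent of the gallery size, and binary learners do not. For many rankers, however, MWGR falls far short of the full concave class. By Theorems 2 and 4, it can lose a factor $\Theta(n)^{n-1}$ even against the best concave function.

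Some assumption on the impostors is necessary. If two rankers always reverse each other, all rank vectors lie on a line. For odd $m$, the function $\max\{y_1,y_2\}$ puts the middle identity first, while every concave function rates at least half of the impostors at least as well. Bounded dependence is harmless: if each impostor rank vector has probability between $\alpha_1m^{-n}$ and $\alpha_2m^{-n}$, our upper bounds hold with the extra factor $\alpha_2/\alpha_1$.

These results concern what each class can express. They do not say what rankboost finds from a finite sample. The constants in Theorems 3 and 4 are also too crude to predict results on a gallery the size of FERET. The exact price of MWGR remains open, even for two rankers.

## Appendix A.

Theorem 1 has a counterpart for likelihoods, in which concavity costs at most one nat per ranker.

**Corollary 1:** *Let $f$ be a probability density on $\mathbb O^n$ that has bounded support and is nonincreasing in every component. Then there is a probability density $f^*$ on $\mathbb O^n$ such that $-\ln f^*$ is monotone and concave, and $f\le e^nf^*$. The constant $e^n$ is sharp.*

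**Proof:** For $0<r<\sup f$, let $g_r$ be the gauge assigned to the down-set $\{f>r\}$, and put
$$f^*=\int_0^{\sup f}e^{-ng_r}\,dr .$$
By (a), $f^*\ge e^{-n}f$. By (b) and homogeneity,
$$\int e^{-ng_r(y)}\,dy=n!\,n^{-n}\,|\{g_r\le1\}|=|\{f>r\}|,$$
so $f^*$ has integral 1. It is nonincreasing and integrable, hence finite everywhere. It is log-convex by Hölder's inequality.

For sharpness let $f$ be uniform on $(0,1]^n$, and suppose $f\le Af^*$. A supergradient $u$ of $-\ln f^*$ at $\mathbf 1$ gives $Af^*(y)\ge e^{-u\cdot(y-\mathbf 1)}$. Integrability forces every $u_j>0$, and then $A\ge\prod_je^{u_j}/u_j\ge e^n$. ∎

## References

A. Birnbaum. Combining independent tests of significance. *Journal of the American Statistical Association*, 49:559–574, 1954.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

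T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *Journal of Algebraic Geometry*, 13:603–615, 2004.

R.A. Fisher. *Statistical Methods for Research Workers*. Oliver and Boyd, 4th edition, 1932.

Y. Freund, R. Iyer, R.E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

H.S. Houthakker. The Pareto distribution and the Cobb-Douglas production function in activity analysis. *Review of Economic Studies*, 23:27–31, 1955.

R.C. Littell and J.L. Folks. Asymptotic optimality of Fisher's method of combining independent tests II. *Journal of the American Statistical Association*, 68:193–194, 1973.

E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

O. Melnik, Y. Vardi, and C.-H. Zhang. Mixed group ranks: Preference and confidence in classifier combination. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(8):973–981, 2004.

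O. Melnik, Y. Vardi, and C.-H. Zhang. Concave learners for Rankboost. *Journal of Machine Learning Research*, 8:791–812, 2007.

A.B. Owen. Karl Pearson's meta-analysis revisited. *Annals of Statistics*, 37(6B):3867–3892, 2009.

M.K. Richter and K.-C. Wong. Concave utility on finite sets. *Journal of Economic Theory*, 115:341–357, 2004.

V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107:791–808, 2020.
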